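# Optimal approximation factors for linear selection functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier predicts only on a chosen part of the input space. Let $\mathrm{opt}$ be the smallest selective risk of a halfspace whose coverage lies in $[a,b]$. Huang and Juba asked how close an efficient learner can get to $\mathrm{opt}$ when the inputs are Gaussian and the labels are arbitrary. They obtained $\tilde O(\sqrt{\mathrm{opt}})$ for halfspaces through the origin. We show that the optimal approximation factor in the statistical query model is $\alpha=\max\{2,1/b\}$. For every fixed $\delta>0$, we learn a halfspace with the prescribed coverage and selective risk at most $(\alpha+\delta)\mathrm{opt}+\varepsilon$ in time $d^{O(1)}(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$, where $d$ is the dimension. No statistical query algorithm of polynomial complexity attains $\alpha-\delta$, even for constant $\varepsilon$. If the learner may accept with some probability on one slab, the same algorithm attains the factor $1+\delta$.

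## 1. Introduction

When wrong predictions are expensive, a classifier should be used only where it is reliable. The rule that decides where to use it often has to be inspected by people, and a halfspace is the simplest such rule.

Franc, Prusa and Voracek (2021) characterized the rules that minimize the selective risk under a coverage constraint. An optimal rule consists of an uncertainty score, a threshold, and a probability of acceptance at the threshold. They also interpreted the area under the risk-coverage curve as the quality of a score when the coverage is drawn at random. Their characterization assumes a known distribution and unrestricted rules. Randomization then serves only to break ties, and it is usually unnecessary for continuous inputs.

Huang and Juba (2025, Problem 1.2) posed a computational question: how closely can a polynomial-time learner approach the best halfspace under Gaussian inputs? For homogeneous halfspaces they obtained selective risk $\tilde O(\sqrt{\mathrm{opt}})$. For general halfspaces they gave only a hardness result, which excludes an additive error of $1/\log^{1/2+\Omega(1)}d$ under cryptographic assumptions.

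This paper determines the approximation factor. The starting point is that a halfspace, seen from any other linear score, is a threshold rule with a random coverage. The part of its normal vector that the learner has not found acts as the coin. Our contributions are the following.

1. We give a proper learner with factor $\alpha+\delta$, where $\alpha=\max\{2,1/b\}$. It handles general halfspaces and meets the coverage constraint exactly. For homogeneous halfspaces the factor is $2+\delta$.
2. We prove that no efficient statistical query algorithm has factor $\alpha-\delta$. Our learner uses only statistical queries, so the two bounds hold in the same model.
3. We show that a linear score with randomized acceptance can be learned with factor $1+\delta$. Randomization is therefore computationally useful even for continuous inputs.

The results have two limitations. The lower bound covers statistical query algorithms only. The running time is slightly superpolynomial in $1/\varepsilon$: it is polynomial in $d$ for $\varepsilon\ge d^{-1/\log\log d}$, and it is $d^{O(\log\log d)}$ for $\varepsilon=1/\mathrm{poly}(d)$.

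Section 2 defines the models and states the main results. Section 3 describes the algorithm. Section 4 discusses earlier work, and Section 5 concludes. All proofs are in the Appendix.

## 2. Linear Selection Models and Their Approximation Factors

Examples $(x,y)$ are drawn from a distribution whose $x$-marginal is the standard Gaussian measure $\gamma$ on $\mathbb R^d$, $d\ge2$. A classifier $h$ and a loss $\ell$ with values in $[0,1]$ are given. We make no assumption on the conditional risk $r(x)=\mathbb E[\ell(y,h(x))\mid x]$.

A *selection function* $c:\mathbb R^d\to[0,1]$ gives the probability that the prediction at $x$ is accepted. Its *coverage*, *error mass* and *selective risk* are
$$\gamma(c)=\mathbb E\,c(x),\qquad \mu(c)=\mathbb E\,r(x)c(x),\qquad R_S(c)=\mu(c)/\gamma(c).$$
We identify sets with their indicators. Let $g$ be a standard normal variable, $\varphi$ its density and $Q(t)=\mathbb P(g\ge t)$. For a unit vector $w$, the halfspace of coverage $v\in[0,1]$ is
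$$H(w,v)=\{x: w\cdot x\ge Q^{-1}(v)\}.$$

A *statistical query* of tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function of $(x,y)$ up to an error $\tau$ (Kearns, 1998). Such queries can be simulated from examples by averaging. Running times count real arithmetic operations, random draws, and evaluations of $h$ and $Q^{-1}$.

### 2.1 Deterministic selection

Fix constants $0<a\le b\le1$ with $a<1$, and put $\alpha=\max\{2,1/b\}$. A selection function is *admissible* if its coverage lies in $[a,b]$.

**Problem 1 (Halfspace selection).** Find an admissible halfspace whose selective risk is close to
$$\mathrm{opt}=\min\{R_S(H(w,v)) : |w|=1,\ v\in[a,b]\}.$$

The choice $b=1$ is the bounded-coverage model of Franc et al. restricted to halfspaces. The choice $a=b=1/2$ gives homogeneous halfspaces. In both cases $\alpha=2$. Huang and Juba also minimize over a finite list of classifiers, which is handled by running the learner for each of them.

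**Theorem 1.** *For every $\delta\in(0,1)$ there are a constant $C=C(a,b,\delta)$ and a randomized algorithm with the following properties. Given $\varepsilon\in(0,1/16)$, it runs in time*
$$d^{C}(1/\varepsilon)^{C\log\log(1/\varepsilon)}$$
*and uses only statistical queries of tolerance $(\varepsilon/d)^C$. With probability at least $0.9$, it returns an admissible halfspace $H$ with*
$$R_S(H)\le(\alpha+\delta)\,\mathrm{opt}+\varepsilon.$$

**Theorem 2.** *For every $\delta\in(0,1)$ and integer $p\ge1$ there is $\varepsilon_0>0$ such that the following holds for all large $d$. Let an algorithm make at most $\exp(d^{1/3})$ statistical queries of tolerance $d^{-p}$ and return an admissible halfspace $H$. Then there are an instance with binary labels and $0/1$-loss, and valid query answers, for which*
$$R_S(H)\ge(\alpha-\delta)\,\mathrm{opt}+\varepsilon_0$$
*with probability at least $0.9$.*

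The constant $\varepsilon_0$ does not depend on $d$. Theorem 2 thus excludes a factor below $\alpha$ for complexity $d^{O(1)}f(\varepsilon)$, whatever the function $f$ is.

### 2.2 Randomized selection

A *randomized linear selection function* has the form
$$c(x)=\begin{cases}1&\text{if } w\cdot x\ge t_1,\\ \nu&\text{if } t_2\le w\cdot x<t_1,\\ 0&\text{if } w\cdot x<t_2,\end{cases}\tag{1}$$
where $\nu\in[0,1]$ and the thresholds may be infinite. This is the form of the optimal rule of Franc et al., for a linear score that has been made constant on a slab.

**Theorem 3.** *With probability at least $0.9$, the algorithm of Theorem 1 also returns an admissible function $c$ of the form (1) with*
$$R_S(c)\le(1+\delta)\,\mathrm{opt}+\varepsilon.$$

### 2.3 A halfspace as a rule with random coverage

The analysis uses a constant $0<\beta\le\min\{1/4,1-a\}$ and an accuracy $\xi\in(0,1/16)$. Unnamed constants depend only on $a,b,\beta$. Fix a reference halfspace $H^*=H(w^*,\omega)$ with $a\le\omega\le\min\{b,1-\beta\}$, and put
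$$t=Q^{-1}(\omega),\qquad F=\mu(H^*),\qquad T=\frac{F+4\xi}{1-2\beta},\qquad L=\log(1/\xi).$$

**Definition 1.** A unit vector $w$ is *good* if both of the following hold.

- Some finite mixture $c$ of the halfspaces $H(w,v)$ has $\gamma(c)=\omega$ and $\mu(c)\le T$.
- Some $v\in[\omega,b]$ satisfies $R_S(H(w,v))\le\alpha T/\omega$.

Let $w$ be a unit vector at angle $\theta\in(0,\pi/2]$ to $w^*$. Write $w^*=w\cos\theta+u\sin\theta$ with a unit vector $u\perp w$. Then
$$x\in H^*\iff x\in H(w,\Omega(u\cdot x)),\qquad \Omega(z)=Q\Big(\frac{t-z\sin\theta}{\cos\theta}\Big).\tag{2}$$
For $\theta=\pi/2$ we set $\Omega(z)=\mathbf 1[z\ge t]$. Thus $H^*$ thresholds the score $w\cdot x$ at a random coverage $\Omega=\Omega(g)$, whose mean is $\omega$.

**Theorem 4.** *There is a constant $c_0>0$ such that, for all $\theta\in(0,\pi/2]$,*
$$\mathbb E(\Omega-\omega)^2\le\sin^2\theta,\qquad \mathbb E(\Omega-\omega)_+\ge c_0\sin\theta,\qquad \mathbb E\big[\min\{\Omega,b\}\,\mathbf 1[\Omega\ge\omega]\big]\ge\frac{\omega}{\alpha}.$$

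The last inequality is the origin of $\alpha$. A deterministic rule must discard the outcomes whose coverage is too small and truncate those whose coverage is too large.

Representation (2) is useful when $u\cdot x$ also looks Gaussian on the errors. Put
$$n=\Big\lceil\max\Big\{\frac{8}{\beta c_0},\frac{2\alpha}{\beta a}\Big\}\Big\rceil,\qquad \kappa=\frac1{3n^4}.$$
For $\lambda>0$, let $\mathcal G(\lambda)$ consist of the numbers $\omega+j\lambda/n$ with integers $|j|\le n^2$, clipped to $[0,1]$. This grid has at most $3n^2$ points. Let $\mu_H=\mu(\,\cdot\cap H)/\mu(H)$ be the distribution of the errors accepted by $H$.

**Definition 2.** A unit vector $u$ is *hidden* in $H$ if $\mu(H)<\xi$, or if $|\mu_H(u\cdot x\in I)-\mathbb P(g\in I)|\le\kappa$ for every interval $I$.

**Theorem 5.** *Let $w,u,\theta$ be as in (2), and let $\lambda$ be the smallest power of two with $\lambda\ge\sin\theta$. If $u$ is hidden in $H(w,v)$ for every $v\in\mathcal G(\lambda)$, then $w$ is good.*

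### 2.4 Summary

If a score $w$ is not good, then the errors accepted at one of a few coverages are non-Gaussian in the direction that leads from $w$ to $w^*$. The algorithm exploits this. The lower bound comes from instances in which the direction cannot be detected, so that a deterministic learner has to do without the coin.

## 3. Learning the Selection Function

We measure distances up to sign: $\mathrm{dist}(w,w')=\min\{|w-w'|,|w+w'|\}$.

### 3.1 Directions from moments

The first ingredient is a random vector that is correlated with every direction that is not hidden.

**Theorem 6.** *There are an even constant $q$, a constant $c_1>0$ and a randomized procedure with the following properties. Given a halfspace $H$, it runs in time $\mathrm{poly}(d/\xi)$, uses statistical queries of tolerance $1/\mathrm{poly}(d/\xi)$, and returns a vector $\zeta$ with $|\zeta|\le1$. For every unit vector $u$ that is not hidden in $H$,*
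$$\mathbb E|u\cdot\zeta|^q\ge c_1L^{-q/2}.$$

The bound is independent of $d$ and depends only logarithmically on $\xi$.

### 3.2 Random walk

Let $A\ge4$ be a large constant and let $\sigma\le2$ be a power of two. Put $\eta=\sigma/\sqrt{AL}$ and $K=\lceil AL\rceil+1$. A *stage of scale $\sigma$* starts from a unit vector $w$ and repeats the following $K$ times.

1. Draw $l\in\{0,1,\dots\}$ with probability $2^{-l-1}$, and put $\lambda=\min\{2^{l-1}\sigma,1\}$. Draw $v\in\mathcal G(\lambda)$ and a sign uniformly.
2. Apply Theorem 6 to $H(\pm w,v)$ with that sign. Let $\zeta$ be the result projected onto $w^\perp$.
3. Replace $w$ by $\sqrt{1-\eta^2|\zeta|^2}\,w\pm\eta\zeta$, with a fresh uniform sign.

The stage returns one of its $K+1$ iterates, chosen uniformly.

**Theorem 7.** *There is a constant $C_1$ such that the following holds. If a stage of scale $\sigma$ starts within distance $\sigma$ of $w^*$, then with probability at least $\xi^{C_1}$ it returns a vector $w$ such that $\mathrm{dist}(w,w^*)\le\sigma/2$ or one of $\pm w$ is good.*

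Chaining all scales would cost $\xi^{-O(L)}$ trials. The next ingredient lets us chain only $O(\log L)$ of them.

### 3.3 Pruning

Put $m=\lceil\log_2(12/\xi)\rceil$. For $\rho>0$ define
$$e_\rho(w)=\mu(|w\cdot x-t|\le\rho)-\beta\,\mu(w\cdot x>t+\rho).$$
A positive value means that errors accumulate at the boundary of $H(w,\omega)$.

**Theorem 8.**

*(i) If $|w-w^*|\le\rho/m$ and $w$ is not good, then $e_\rho(w)>3\xi$.*

*(ii) A set of unit vectors with $e_\rho\ge\xi$ and pairwise distances at least $24m^3\rho/\beta$ has at most $32/\xi^2$ elements.*

The bound in (ii) is the same at every scale, so the list of candidates does not grow.

### 3.4 The algorithm

Put $J=\lceil\log_2(96m^4/\beta)\rceil$. For each $\omega$ of the form $a(1+\beta)^i$ in $[a,\min\{b,1-\beta\}]$, start with $\sigma=2$ and a list $W$ containing one arbitrary unit vector. Repeat the following round.

1. From each vector of $W$, run $\lceil\xi^{-C_1J-1}\rceil$ trials. A trial chains $J$ stages of scales $\sigma,\sigma/2,\dots,2^{1-J}\sigma$. Record the output of every stage with both signs.
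2. Put $\rho=m2^{-J}\sigma$, and stop if $\rho\le\xi$. Otherwise estimate $e_\rho$ within $\xi$ for the vectors recorded in this round. Keep those whose estimate is at least $2\xi$.
3. Let $W$ be a maximal subset of the kept vectors with pairwise distances at least $\sigma/4$. Halve $\sigma$.

Finally let $\mathcal V=\{0,1\}\cup((\omega+\xi\mathbb Z)\cap[0,1])$. Estimate $\mu(H(w,v))$ within $\xi$ for all recorded $w$ and all $v\in\mathcal V$. For each $w$, solve the linear program for the mixture of these halfspaces that has coverage $\omega$ and the least estimated error mass. Over all $\omega$ and $w$, return the mixture and the admissible halfspace with the least estimated selective risks.

## 4. Related Works

The reject option goes back to Chow (1970), and the risk-coverage formulation was developed by El-Yaniv and Wiener (2010). We take the randomized form (1) from Franc et al. (2021), whose evaluation of a score at a random coverage resembles representation (2). Mixing two thresholds is also the basis of the ROC convex hull (Provost and Fawcett, 2001).

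The closest work is that of Huang and Juba (2025). Their algorithm is polynomial in the accuracy, so it is faster than ours when $\mathrm{opt}$ is very small, but its approximation factor is of order $\mathrm{opt}^{-1/2}$. They also show that halfspace selection is at least as hard as agnostic learning of halfspaces. The latter problem has approximation schemes (Daniely, 2015), including proper ones (Diakonikolas et al., 2021). A recent preprint gives a proper statistical query scheme for general halfspaces (arXiv:2612.46328, Theorem 5.3). By Theorem 2, selection is strictly harder in this model.

Reliable learning asks for almost no errors of one type. For Gaussian halfspaces, Diakonikolas, Ren and Zarifis (2024) use randomized updates derived from low-degree moments, and they prove a lower bound by matching moments with one tail left empty. We use both ideas. The alternative between a sufficient projection and a detectable moment underlies the multi-index learner of Diakonikolas et al. (2025), whose agnostic running time is exponential in $1/\varepsilon$. Diakonikolas, Iakovidis, Kane and Ma (2026) study reliable learning of multi-index models and agnostic learning under Gaussian-smooth distributions. Our error distributions $\mu_H$ likewise have bounded density relative to the Gaussian.

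Theorem 6 builds on the use of Stein's identity to find non-Gaussian directions (Blanchard et al., 2006) and on a form of the gradient estimate of Hamilton (1993). The pruning resembles the search for large Fourier coefficients (Kushilevitz and Mansour, 1993). Theorem 2 uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017) and the correlation argument of Feldman et al. (2017).

## 5. Conclusions

For statistical query algorithms, the approximation factor of Gaussian halfspace selection with coverage in $[a,b]$ is exactly $\max\{2,1/b\}$. It is the cost of removing the randomness from a threshold rule with random coverage, and one acceptance probability reduces it to $1+\delta$.

Three questions remain. The first is whether the factor $\log\log(1/\varepsilon)$ can be removed from the exponent. The second is whether Theorem 2 extends to all efficient algorithms under a standard hardness assumption. The third is the best dependence of $C$ on $a$ and $\delta$, which our proof leaves implicit.

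## Appendix A. Proofs of theorems from Section 2

Theorems 1 and 3 are proved in Appendix B.4. Inner products of functions are taken in $L^2(\gamma)$. We use these standard facts about the Hermite polynomials $\mathrm{He}_j$:

- If $g,g'$ are jointly standard normal with correlation $s$, then $\mathbb E\,\mathrm{He}_j(g)\mathrm{He}_k(g')=j!\,s^j\,\mathbf 1[j=k]$.
- $\mathrm{He}_{j+1}(z)=z\,\mathrm{He}_j(z)-\mathrm{He}_j'(z)$, or equivalently $(\mathrm{He}_j\varphi)'=-\mathrm{He}_{j+1}\varphi$.
- $\mathbb E\,\mathrm{He}_j((z+g)/\sqrt2)=2^{-j/2}\mathrm{He}_j(z)$.

**Lemma 1.** *Let $f,f_1,\dots,f_k$ have norm at most one. If $|\langle f,f_i\rangle|\ge\tau$ for all $i$, and $|\langle f_i,f_j\rangle|\le\tau^2/2$ for all $i\ne j$, then $k\le2/\tau^2$.*

*Proof.* With suitable signs, $k^2\tau^2\le\|\sum_i\pm f_i\|^2\le k+k^2\tau^2/2$. ∎

### A.1 Proof of Theorem 2

The notation of this proof is local. Put $t=Q^{-1}(a)$, $q=8p$ and $\tau=d^{-p}$. The classifier is $h\equiv0$, so $r(x)=\mathbb P(y=1\mid x)$.

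**A profile with bounded support.** For $B>|t|$, let $P$ be the polynomial of degree at most $q$ that solves
$$\mathbb E[P(g)\mathrm{He}_j(g);\,|g|\le B]=\mathbb E[\mathrm{He}_j(g);\,|g|>B],\qquad 0\le j\le q.$$
In the orthonormal Hermite basis, the matrix of this system tends to the identity as $B\to\infty$. The right side is $O(e^{-B^2/4})$. Hence we can fix $B$ so large that $|P|\le1$ on $[-B,B]$. The function $\psi=\frac12(1+P)\mathbf 1_{[-B,B]}$ has values in $[0,1]$ and mean $1/2$, and it is orthogonal to $\mathrm{He}_1,\dots,\mathrm{He}_q$.

**The instances.** Let $\theta\in(0,\pi/2)$ and $s,\eta\in(0,1)$ be constants chosen below. Put
$$S=\frac{t-B\sin\theta}{\cos\theta},\qquad \pi_s=\mathbb P(t\le g\le t+s).$$
We have $S<t$ because $t\tan(\theta/2)<B$. For a unit vector $u$ orthogonal to the first coordinate vector $e_1$, define
$$r_u(x)=\psi(u\cdot x)\,\mathbf 1[x_1\le S]+\eta\,\mathbf 1[t\le x_1\le t+s].$$
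Define $r_0$ by replacing $\psi$ with $1/2$. Let $\mathrm{opt}_u$ and $\mathrm{opt}_0$ be the corresponding optima.

The halfspace $\{x_1\cos\theta+(u\cdot x)\sin\theta\ge t\}$ has coverage $a$. Up to a null set, it misses the support of the first term of $r_u$. A point of it with $x_1\le t+s$ has $u\cdot x\ge t\tan(\theta/2)-s\cot\theta$. Therefore
$$\mathrm{opt}_u\le U:=\frac{\eta\pi_s}{a}\,Q\big(t\tan(\theta/2)-s\cot\theta\big).\tag{3}$$

Under $r_0$, the risk of $H(w,v)$ is a continuous function of $(w_1,v)\in[-1,1]\times[a,b]$ that does not depend on $d$. The halfspace $\{x_1\ge t\}$ shows that $\mathrm{opt}_0\le\eta\pi_s/a$. As $\eta\to0$, every limit of minimizers therefore meets $\{x_1\le S\}$ in a null set. Such a limit must be $\{x_1\ge t'\}$ with $S\le t'\le t$. It contains the slab $\{t\le x_1\le t+s\}$, and its coverage is at most $\min\{b,Q(S)\}$. With (3) this gives
$$\liminf_{s\to0}\ \liminf_{\eta\to0}\ \frac{\mathrm{opt}_0}{U}\ \ge\ \frac{a}{\min\{b,Q(S)\}\;Q(t\tan(\theta/2))}.$$
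As $\theta\to0$, we have $S\to t$, and the right side tends to $2$. As $\theta\to\pi/2$, its lower limit is at least $1/b$. So we can fix $\theta,s,\eta$ such that
$$\varepsilon_0:=\tfrac12\big(\mathrm{opt}_0-(\alpha-\delta)U\big)>0.$$

**Indistinguishability.** A random choice gives a set $\mathcal U$ of $\exp(\Omega(\sqrt d))$ unit vectors orthogonal to $e_1$, with $|u\cdot u'|\le d^{-1/4}$ for $u\ne u'$. The functions $D_u=r_u-r_0$ have norm at most one. The Hermite expansion of $\psi-1/2$ starts above degree $q$, so for $u\ne u'$ and large $d$,
$$|\langle D_u,D_{u'}\rangle|\le d^{-(q+1)/4}\le\tau^2/8.$$
The expectations of a query $f$ under $r_u$ and $r_0$ differ by $\langle f(\cdot,1)-f(\cdot,0),D_u\rangle$. By Lemma 1, this exceeds $\tau$ in absolute value for at most $8/\tau^2$ vectors $u\in\mathcal U$.

Let the oracle return the expectation under $r_0$ whenever that answer is valid. Fix the random choices of the algorithm and run it on the exact answers for $r_0$. Treat its output $H$ as one more query, namely $y\,\mathbf 1_H(x)$. For all but $8(\exp(d^{1/3})+1)/\tau^2=o(|\mathcal U|)$ vectors $u$, the run under $r_u$ is the same, and its output satisfies
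$$R_S(H)\ge\mathrm{opt}_0-\tau/a\ge(\alpha-\delta)\,\mathrm{opt}_u+\varepsilon_0$$
for large $d$. Averaging over the random choices gives a single $u$ for which this has probability $1-o(1)$. ∎

### A.2 Proof of Theorem 4

We have $\Omega(z)=\mathbb P(x\in H^*\mid u\cdot x=z)$, and the correlation of $u\cdot x$ with $w^*\cdot x$ is $\sin\theta$. The conditioning multiplies the $j$-th Hermite coefficient of $\mathbf 1[\,\cdot\ge t]$ by $\sin^j\theta$. This proves the first inequality.

For any $k>0$, the Cauchy–Schwarz inequality now gives
$$\varphi(t)\sin\theta=\mathbb E[(\Omega-\omega)g]\le k\,\mathbb E|\Omega-\omega|+\sin\theta\;\mathbb E[g^2;|g|>k]^{1/2}.$$
Since $\omega\in[a,1-\beta]$, the value $\varphi(t)$ is bounded below by a constant. Choose a constant $k$ that makes the last term at most half of the left side. The second inequality follows, because $\mathbb E|\Omega-\omega|=2\,\mathbb E(\Omega-\omega)_+$.

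For the third inequality, put $z_0=t\tan(\theta/2)$. Then $\Omega(z)\ge\omega$ exactly when $z\ge z_0$. The function
$$G(v)=\mathbb E[\min\{\Omega,v\};\,g\ge z_0]$$
is concave and nondecreasing, and $G(\omega)=\omega Q(z_0)$. If $t\le0$, then $G(b)\ge G(\omega)\ge\omega/2\ge\omega/\alpha$.

Now let $t>0$, so that $\omega<1/2$. Since $z_0\le t$, we have $G(\omega)\ge\omega^2$. We claim that
$$G(1/2)=\gamma\big(H^*\cap\{w\cdot x\ge0,\ u\cdot x\ge z_0\}\big)\ge\omega/2.\tag{4}$$
Use polar coordinates in the plane of $w$ and $u$, measuring angles from $w$ towards $u$. On the circle of radius $R>t$, the set $H^*$ is the arc $[\theta-\chi,\theta+\chi]$, where $\chi=\arccos(t/R)$. The other two conditions in (4) hold on the arc $[\arcsin(z_0/R),\pi/2]$.

The second arc has length at least $\chi$, because $z_0\le t$. It contains $\theta$, because $z_0/R\le\tan(\theta/2)\le\sin\theta$. It therefore covers at least half of the first arc. Integration over $R$ proves (4).

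Concavity gives $G(v)\ge\omega v$ on $[\omega,1/2]$. Hence $G(b)\ge\omega\min\{b,1/2\}=\omega/\alpha$. ∎

### A.3 Proof of Theorem 5

Note that $\lambda\le1$ and $\lambda<2\sin\theta$. By Theorem 4 and Chebyshev's inequality, $|\Omega-\omega|\le n\lambda$ with probability at least $1-n^{-2}$. On this event, round $\Omega$ down to $\mathcal G(\lambda)$. The rounding changes $\Omega$ by at most $\lambda/n$, and it does not change whether $\Omega\ge\omega$.

Let $I_v$ be the set of $z$ for which $|\Omega(z)-\omega|\le n\lambda$ and $\Omega(z)$ is rounded to $v$. It is an interval, since $\Omega$ is monotone. Put $p_v=(\mathbb P(g\in I_v)-\kappa)_+$. By (2), the sets $H(w,v)\cap\{u\cdot x\in I_v\}$ are disjoint subsets of $H^*$. Since $u$ is hidden in each $H(w,v)$,
$$\sum_v p_v\,\mu(H(w,v))\le F+\xi.\tag{5}$$
The term $\xi$ accounts for the halfspaces of error mass below $\xi$.

The weights $p_v$ arise from the law of $\Omega$ by discarding an event of probability at most $2/n^2$ and rounding the rest. By Cauchy–Schwarz, the discarded event contributes at most $2\lambda/n$ to $\mathbb E|\Omega-\omega|$.

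**The mixture.** Put $s=\mathbb E(\Omega-\omega)_+=\mathbb E(\omega-\Omega)_+$. Then
$$\sum_vp_v(v-\omega)_+\ge s-3\lambda/n,\qquad \sum_vp_v(\omega-v)_+\le s+\lambda/n.$$
Theorem 4 and the choice of $n$ give $\beta s\ge\beta c_0\lambda/2\ge4\lambda/n$. So the first sum is at least $1-\beta$ times the second.

Multiply the weights with $v<\omega$ by $1-\beta$. The total weight remains at least $(1-\beta)(1-2/n^2)\ge1-2\beta$. After normalization, the mixture has coverage at least $\omega$, and by (5) its error mass is at most $T$. Mixing it with the empty set $H(w,0)$ makes the coverage exactly $\omega$.

**The halfspace.** Let $\Lambda$ be the least selective risk of $H(w,v)$ over $v\in[\omega,b]$. For every $v\ge\omega$ we have $\mu(H(w,v))\ge\Lambda\min\{v,b\}$. By (5) and Theorem 4,
$$F+\xi\ge\Lambda\sum_{v\ge\omega}p_v\min\{v,b\}\ge\Lambda\Big(\frac\omega\alpha-\frac2{n^2}-\frac1n\Big)\ge\Lambda(1-2\beta)\frac\omega\alpha.$$
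Thus $\Lambda\le\alpha T/\omega$. ∎

## Appendix B. Proofs of theorems from Section 3

### B.1 Proof of Theorem 6

**Choice of $q$.** There are an even $q$ and $\eta_0\in(0,1)$ with the following property. If $|\mathbb E\,\mathrm{He}_j(Z)|\le\eta_0$ for $1\le j\le q$, then $|\mathbb P(Z\in I)-\mathbb P(g\in I)|\le\kappa$ for all intervals $I$. Otherwise there would be a sequence of counterexamples whose moments all converge to those of $g$. By the method of moments, it would converge to $g$ in distribution. The distribution functions would then converge uniformly, because the limit is continuous. This is a contradiction.

**Smoothing.** The procedure below always returns a vector of norm at most one, so in the analysis we may assume $\mu(H)\ge\xi$. Then $\mu_H$ has a density $f_0\le1/\xi$ with respect to $\gamma$. Let $X\sim\mu_H$ and $G\sim\gamma$ be independent, and put $Y=(X+G)/\sqrt2$. If $u$ is not hidden, then
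$$|\mathbb E\,\mathrm{He}_j(u\cdot Y)|>\eta_1:=2^{-q/2}\eta_0\quad\text{for some }1\le j\le q.\tag{6}$$
The density of $Y$ with respect to $\gamma$, and its gradient, are
$$f(z)=\mathbb E f_0\Big(\frac{z+G}{\sqrt2}\Big),\qquad \nabla f(z)=\mathbb E\Big[G\,f_0\Big(\frac{z+G}{\sqrt2}\Big)\Big].$$
In particular $0<f\le1/\xi$ and $|\nabla f|\le1/\xi$.

The vector $s=s(z)=\nabla f(z)/f(z)$ is the mean of a distribution whose density with respect to $\gamma$ is at most $1/(\xi f(z))$. Jensen's inequality for $x\mapsto e^{s\cdot x}$ gives $e^{|s|^2}\le e^{|s|^2/2}/(\xi f(z))$. Hence
$$|s(z)|^2\le2L+2\log(1/f(z)).$$
Also $\mathbb P(f(Y)\le e^{-k})\le e^{-k}$ for all $k\ge0$. So, for $B=C_qL^{q/2}$ with a suitable constant $C_q$,
$$\mathbb E_\gamma\big[|\nabla f|^q/f^{q-1}\big]=\mathbb E|s(Y)|^q\le B/4.\tag{7}$$
For a polynomial $P$, write $\mathcal AP(z)=zP(z)-\nabla P(z)$. Gaussian integration by parts gives
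$$\mathbb E_\gamma[P\,\nabla f-f\,\mathcal AP]=0.\tag{8}$$

**The procedure.** Let $\tau$ be a sufficiently small constant multiple of $d^{-q/2}$. For every monomial $P$ of degree at most $q$, compute an estimate $\hat m_P$ of $\mathbb EP(Y)$ within $\tau$. These moments are fixed linear combinations of ratios $\mu(P'\mathbf 1_H)/\mu(H)$, with monomials $P'$ of degree at most $q$. Clipping $P'$ at $\pm R$ changes the numerator by $O(1/R)$. Statistical queries of tolerance $1/\mathrm{poly}(d/\xi)$ therefore suffice.

Next draw $z_1,\dots,z_N\sim\gamma$, with $N=\mathrm{poly}(d/\xi)$. Consider variables $f_i\in[0,1/\xi]$ and $y_i\in\mathbb R^d$ subject to
$$\frac1N\sum_i\frac{|y_i|^q}{f_i^{q-1}}\le B,\tag{9}$$
where $f_i=0$ is allowed only with $y_i=0$ and then contributes zero. This set is compact and convex. On it, minimize the largest of the residuals
$$\Big|\frac1N\sum_if_iP(z_i)-\hat m_P\Big|\quad(\deg P\le q),\qquad \Big|\frac1N\sum_i\big(P(z_i)y_i-f_i\,\mathcal AP(z_i)\big)\Big|\quad(\deg P<q),$$
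where $P$ ranges over monomials. The ellipsoid method solves this convex program within $\tau$ in polynomial time.

Put $s_i=y_i/f_i$, with $s_i=0$ if $f_i=0$. Return $\zeta=s_i/|s_i|$ with probability $f_i|s_i|^q/(NB)$. By (9), these probabilities sum to at most one. With the remaining probability return $0$.

**Analysis.** Consider the choice $f_i=f(z_i)$, $y_i=\nabla f(z_i)$. By (7) and Markov's inequality, it satisfies (9) with probability at least $3/4$. The summands of its residuals have second moments $O(d/\xi^2)$. By (8) and Chebyshev's inequality, all its residuals are at most $2\tau$ with probability at least $3/4$. Hence, with probability at least $1/2$, the computed solution has residuals at most $3\tau$. Assume this event.

Write $[\![\,\cdot\,]\!]$ for the weighted average $\frac1N\sum_if_i(\cdot)$. The monomial coefficients of $\mathrm{He}_j(u\cdot z)$ have $\ell_1$-norm $O(d^{q/2})$. For $P=\mathrm{He}_{j-1}(u\cdot z)$, we have $u\cdot\mathcal AP=\mathrm{He}_j(u\cdot z)$. The choice of $\tau$ therefore gives $[\![1]\!]\le2$ and, for $1\le j\le q$,
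$$\big|[\![\mathrm{He}_j(u\cdot z_i)]\!]-\mathbb E\,\mathrm{He}_j(u\cdot Y)\big|\le\frac{\eta_1}4,\qquad \big|[\![\mathrm{He}_j(u\cdot z_i)-(u\cdot s_i)\mathrm{He}_{j-1}(u\cdot z_i)]\!]\big|\le\frac{\eta_1}4.\tag{10}$$
Put $S=[\![\,|u\cdot s_i|^q]\!]^{1/q}$ and $M=[\![1+(u\cdot z_i)^q]\!]$. Since $|\mathrm{He}_{j-1}(z)|^{q/(q-1)}=O(1+z^q)$, Hölder's inequality gives
$$\big|[\![\mathrm{He}_j(u\cdot z_i)]\!]\big|\le\eta_1/4+O(SM^{1-1/q}).\tag{11}$$

Suppose that $S\le1$. As $q$ is even, $1+z^q\le2\,\mathrm{He}_q(z)+O(1)$. Then (11) with $j=q$ gives $M=O(1+M^{1-1/q})$, and so $M=O(1)$. For the index $j$ in (6), inequalities (10) and (11) now give $\eta_1/2\le O(S)$.

In every case $S$ is at least a positive constant. The conditional expectation of $|u\cdot\zeta|^q$ equals $S^q/B$, which proves the theorem. ∎

### B.2 Proof of Theorem 7

Call $w$ *terminal* if $\mathrm{dist}(w,w^*)\le\sigma/2$ or one of $\pm w$ is good. Define
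$$\Phi(w)=\exp\Big(\frac{|w\cdot w^*|-1}{\eta^2}\Big)=\exp\Big(-\frac{\mathrm{dist}(w,w^*)^2}{2\eta^2}\Big)\le1.$$

Let $w$ be a non-terminal iterate and $w'$ the next one. By symmetry, assume $w\cdot w^*\ge0$, and define $\theta$ and $u$ as in (2). Then
$$\sin\theta\ge\mathrm{dist}(w,w^*)/\sqrt2>\sigma/3.$$
The power of two $\lambda$ in Theorem 5 is thus at least $\sigma/2$. It is drawn with probability at least $\sigma/(4\lambda)\ge\sigma/(8\sin\theta)$.

Since $w$ is not good, Theorem 5 gives a $v\in\mathcal G(\lambda)$ such that $u$ is not hidden in $H(w,v)$. The step uses this halfspace with probability at least $\sigma/(48n^2\sin\theta)$. Projection onto $w^\perp$ does not change $u\cdot\zeta$. By Theorem 6, conditionally on the past,
$$\mathbb E|u\cdot\zeta|^q\ge\frac{c_1\sigma L^{-q/2}}{48n^2\sin\theta}.$$
The update gives $w'\cdot w^*\ge\cos\theta-\eta^2\pm\eta\sin\theta\,(u\cdot\zeta)$. Average over the sign and use $\cosh z\ge z^q/q!$ to obtain
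$$\frac{\mathbb E\,\Phi(w')}{\Phi(w)}\ge\frac1e\,\mathbb E\cosh\frac{\sin\theta\,(u\cdot\zeta)}{\eta}\ge\frac{c_1A^{q/2}}{48e\,n^2q!}\Big(\frac{\sin\theta}{\sigma}\Big)^{q-1}\ge2,$$
provided that the constant $A$ is large enough.

Let $w_0,w_1,\dots$ be the iterates and $k^*$ the index of the first terminal one. We have shown that $2^{-(k\wedge k^*)}\Phi(w_{k\wedge k^*})$ is a submartingale. Its initial value is at least $e^{-AL/2}$, so
$$e^{-AL/2}\le\mathbb P(k^*\le K)+2^{-K}.$$
Since $2^{-K}\le e^{-AL/2}/2$, the stage returns a terminal iterate with probability at least $e^{-AL/2}/(2(K+1))\ge\xi^{C_1}$. ∎

### B.3 Proof of Theorem 8

Write $B=\mu(|w\cdot x-t|\le\rho)$ and $U=\mu(w\cdot x>t+\rho)$, so that $e_\rho(w)=B-\beta U$.

**Part (i).** If $w\cdot x>t+\rho$ and $x\notin H^*$, then $(w-w^*)\cdot x>\rho$. This has Gaussian probability at most $Q(m)\le\xi$, so $U\le F+\xi$. If $e_\rho(w)\le3\xi$, then
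$$\mu(H(w,\omega))\le B+U\le3\xi+(1+\beta)(F+\xi)\le T.$$
The halfspace $H(w,\omega)$ would then satisfy both conditions of Definition 1.

**Part (ii).** Put $\Lambda=4m^2\rho/\beta$. The assumed separation is $6m\Lambda$. If $\Lambda>1/2$, the set has at most one element. Otherwise put $k=\lfloor1/(4\Lambda^2)\rfloor$, so that $k\ge1/(8\Lambda^2)$.

Let $r_w(z)=\mathbb E[r(x)\mid w\cdot x=z]$. Write $r_w=P+f_w$, where $P$ is the Hermite projection onto degrees below $k$. We first show that
$$e_\rho(w)\ge\xi\quad\Longrightarrow\quad\|f_w\|\ge\xi/4.\tag{12}$$

We have $\|P\|\le1$, and $(i+m)!/i!\le k^m m!$ for $i<k$. The derivative rule for $\mathrm{He}_i\varphi$ and Cauchy–Schwarz give
$$\int_{\mathbb R}|(P\varphi)^{(m)}|\le\sqrt{k^m m!}.$$
Let $I=[t-\rho,\,t-\rho+\Lambda]$. Let $\Pi$ be the Taylor polynomial of $P\varphi$ of degree $m-1$ at $t-\rho$. The integral form of the remainder gives
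$$\int_I|P\varphi-\Pi|\le\frac{\Lambda^m}{m!}\sqrt{k^m m!}\le2^{-m}\le\xi/12.$$
Therefore $\Delta:=\int_I|r_w\varphi-\Pi|\le\|f_w\|+\xi/12$.

Expand $\Pi$ in the Legendre polynomials of $I$, normalized to be bounded by one on $I$. This gives
$$\sup_I|\Pi|\le\sum_{i<m}\frac{2i+1}{\Lambda}\int_I|\Pi|=\frac{m^2}{\Lambda}\int_I|\Pi|.$$
Since $\int_Ir_w\varphi\le B+U$, we obtain
$$B\le\Delta+2\rho\sup_I|\Pi|\le\Delta+\frac\beta2(B+U+\Delta).$$
Hence $B-\beta U\le3\Delta$, and (12) follows.

For each $w$ in the set, put $\hat f_w(x)=f_w(w\cdot x)/\|f_w\|$. Then $\langle r,\hat f_w\rangle=\|f_w\|\ge\xi/4$. The functions $f_w$ contain only degrees at least $k$, so for distinct $w,w'$,
$$|\langle\hat f_w,\hat f_{w'}\rangle|\le|w\cdot w'|^k\le\exp\big(-k\,\mathrm{dist}(w,w')^2/2\big)\le e^{-2m^2}\le\xi^2/32.$$
Lemma 1 with $\tau=\xi/4$ completes the proof. ∎

### B.4 Proof of Theorems 1 and 3

Choose $\beta$ so that also $\alpha(1-2\beta)^{-2}\le\alpha+\delta$, and put $\xi=a\varepsilon/(11\alpha)$. Let $H(w^*,\omega^*)$ attain $\mathrm{opt}$. Let $\omega$ be the largest coverage tried by the algorithm that does not exceed $\omega^*$. Then
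$$\omega\ge\frac{1-\beta}{1+\beta}\,\omega^*\ge(1-2\beta)\omega^*.$$
With $H^*=H(w^*,\omega)$ we have $F\le\omega^*\,\mathrm{opt}$. Therefore
$$\frac T\omega\le\frac{\mathrm{opt}}{(1-2\beta)^2}+\frac{8\xi}a.\tag{13}$$

**A good vector is recorded.** Consider the rounds for this $\omega$. We maintain the following invariant: either a good vector has been recorded, or $W$ contains a vector within distance $\sigma$ of $w^*$. It holds at the start.

Suppose that $W$ contains such a vector. By Theorem 7, each trial from it records, with probability at least $\xi^{C_1J}$, a vector $w$ that is good or satisfies
$$|w-w^*|\le2^{-J}\sigma=\rho/m.$$
The probability that all trials fail is at most $e^{-1/\xi}$.

If this $w$ is not good, then $e_\rho(w)>3\xi$ by Theorem 8(i). In the last round this is impossible, because $e_\rho(w)\le\rho\le\xi$. In an earlier round $w$ is kept. By maximality, the new list then contains a vector within $\sigma/4+2^{-J}\sigma\le\sigma/2$ of $w^*$, so the invariant persists.

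There are at most $m$ rounds. A good vector is thus recorded with probability at least $1-me^{-1/\xi}\ge0.9$.

**The outputs.** Let $w$ be good. Round the coverages in its mixture up to $\mathcal V$, and mix with the empty set to restore coverage $\omega$. Round the coverage of its halfspace down to $\mathcal V$, which keeps it in $[\omega,b]$. Each change increases the selective risk by at most $\xi/a$. Choosing by the estimates costs at most $2\xi/a$ more.

The returned mixture and halfspace therefore have selective risks at most $T/\omega+3\xi/a$ and $\alpha T/\omega+3\xi/a$. By (13), these are at most $(1+\delta)\mathrm{opt}+\varepsilon$ and $(\alpha+\delta)\mathrm{opt}+\varepsilon$.

The linear program has two equality constraints, one for the total weight and one for the coverage. We take a basic optimal solution. It mixes at most two nested halfspaces, and so it has the form (1).

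**Running time.** Kept vectors satisfy $e_\rho\ge\xi$, and $\sigma/4\ge24m^3\rho/\beta$ by the choice of $J$. Theorem 8(ii) gives $|W|\le32/\xi^2$ in every round and for every $\omega$. Each stage takes time $\mathrm{poly}(d/\xi)$, and the number of values of $\omega$ is constant. The total time is $d^{O(1)}\xi^{-O(J)}$, where $J=O(\log\log(1/\varepsilon))$. ∎

## References

G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.

C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

A. Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.

I. Diakonikolas, G. Iakovidis, D. M. Kane and M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.

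I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.

I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, L. Ren and N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. *NeurIPS*, 2024.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

V. Franc, D. Prusa and V. Voracek. Optimal strategies for reject option classifiers. arXiv:2101.12523, 2021.

R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1993.

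J. Huang and B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

F. Provost and T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.

*A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs.* Preprint, arXiv:2612.46328.
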